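\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\pto}{\xrightarrow{\;p\;}}
\newcommand{\T}{^{\!\top}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\veps}{\varepsilon}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bthz}{\bm{\theta}_0}
\newcommand{\bthtil}{\tilde{\bm{\theta}}}
\newcommand{\bthor}{\hat{\bm{\theta}}_{\mathrm{or}}}
\newcommand{\bthfe}{\hat{\bm{\theta}}_{\mathrm{fe}}}
\newcommand{\bd}{\bm{d}}
\newcommand{\dtil}{\tilde{\bm{d}}}
\newcommand{\dbar}{\bar{\bm{d}}}
\newcommand{\Qm}{\bm{Q}}
\newcommand{\Qtil}{\tilde{\bm{Q}}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\bmm}{\bm{m}}
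\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\Fm}{\bm{F}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bh}{\bm{h}}
\newcommand{\gor}{g_{\mathrm{or}}}
\newcommand{\Sor}{\bm{\Sigma}_{\mathrm{or}}}
\newcommand{\Sfe}{\bm{\Sigma}_{\mathrm{fe}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of rank-one variance inflation\\
in polynomial estimation of signal parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial estimator can lose accuracy when its score is centered with moments of its own
residuals. For a smooth signal and a sign-preserving fractional-power basis, Zabolotnii showed
that the loss in asymptotic covariance is positive semidefinite and of rank at most one, and
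found it explicitly. We give a shorter proof. From each basis function we subtract the affine
function with the same mean and the same mean slope. Centering removes the linear term from the
estimated means exactly, and in averages of what is left the residuals can be replaced by the
errors. The feasible estimator then equals, to first order, the oracle estimator plus a fixed
vector times an uncorrelated scalar average. The rank, sign and size of the loss follow together
from Pythagoras' theorem. We also show that the uniform stochastic expansion assumed in the
original theorem is automatic for nonnegative exponents, and that no density is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem}

The polynomial maximization method corrects a least-squares fit with a score built from a few
powers of the residuals. The oracle version takes the weights and the centering means of this
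score from the noise law. The feasible version has to estimate them. The main result of
\citet[Theorem~4]{zab2026a} compares the two asymptotic covariances:
\[
\Sfe-\Sor=c_2(1-\gor)\,\Qm^{-1}\dbar\dbar\T\Qm^{-1}.
\]
In this formula $\dbar$ and $\Qm$ are the first and second design moments of the signal gradient,
$c_2$ is the variance of the noise, and $\gor\le1$ is the ratio of the oracle variance to the
least-squares variance.

The original proof divides the estimated quantities into a block that affects the limit law and
a block that does not. It analyzes each block, evaluates a sandwich covariance, and then
determines the sign of the correction. We replace the division by one exact identity,
\eqref{eq:exact}. After that identity, the nonlinear part of the estimator is insensitive to the
residual errors, and one calculation gives the expansions of both estimators. The expansions
arrive in a form from which the covariance can be read directly.

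Section~\ref{sec:main} contains the whole proof. It uses no result of the original paper, and its
only limit theorems are the weak law of large numbers and Lindeberg's theorem.
Section~\ref{sec:limits} is a supplement which shows that one of the original hypotheses can
usually be deleted.

\subsection{Related results}\label{sec:related}

\subsubsection{The rank-one theorem}
The model, the estimators and the theorem are those of \citet{zab2026a}, whose argument follows
the two-step theory of \citet[Sect.~6]{newey1994}. \citet{zab2026b} specializes the theorem to a
basis with separate exponents on the two half-lines and relies on the earlier proof. We know of no
other proof. A similar split of the covariance between the constant and the centered regressors
is familiar in rank-based regression \citep{hettmansperger2011}.

\subsubsection{Origin of the tools}
The function left after subtracting the affine part is well known. Its sample version is the
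added regressor in the residual augmented least squares of \citet{im2008}, and it is the influence
function of the residual-based moment estimators of \citet{muller2004}. Its vanishing mean
derivative is an instance of Neyman orthogonality \citep{chernozhukov2018}. That one refinement
step eliminates the error of a root-$n$ starting value is classical \citep{bickel1975}. So is the
passage from pointwise to uniform convergence under a Lipschitz bound \citep{newey1991}.

Comparing two covariances through an uncorrelated difference is the device of
\citet{hausman1978}. The orthogonality needed here was noted by
\citet[Remark~5 and Lemma~15]{zab2026a}, where the expansion of the difference is deduced from the
theorem. We obtain that expansion first and deduce the theorem from it. Our contribution is this
shorter route, together with Proposition~\ref{prop:rem}.

\section{Model, noise, basis and notation}\label{sec:model}

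We write $\av{x_i}=n^{-1}\sum_{i=1}^n x_i$ for a sample average, and $X_n\simeq Y_n$ when
$X_n-Y_n=o_p(n^{-1/2})$. The data are
\[
y_i=r_i(\bthz)+\veps_i,\qquad i=1,\dots,n,
\]
with known nonrandom functions $r_i$ of $\bth\in\R^p$, which may also depend on $n$. Put
$\bd_i=\nabla r_i(\bthz)$.

The basis $\bphi=(\varphi_1,\dots,\varphi_S)\T$ has fixed exponents $q_1=1,q_2,\dots,q_S$:
\[
\varphi_j(x)=\sgn(x)|x|^{q_j},\qquad \varphi_j'(x)=q_j|x|^{q_j-1}\qquad(x\ne0),
\]
and $\varphi_j(0)=0$. In the original paper the exponents come from a one-parameter family,
recalled in Section~\ref{sec:limits}; the proof does not use its form. The population quantities
are
\begin{gather*}
\bmm=\E\bphi(\veps),\qquad \bb=\E\bphi'(\veps),\qquad \bz=\bphi-\bmm,\qquad
\Fm=\E[\bz(\veps)\bz(\veps)\T],\\
\bh=\Fm^{-1}\bb,\qquad \kappa=\bh\T\bb,\qquad \psi=\bh\T\bz,\qquad
c_2=\E\veps^2,\qquad \gor=1/(c_2\kappa).
\end{gather*}
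For centered noise, $z_1(x)=x$ and $b_1=1$. In particular $\kappa>0$ when $\Fm>0$.

\section{The oracle and feasible estimators}\label{sec:estimators}

Let $\bthtil$ be a preliminary estimate, such as the nonlinear least-squares fit. Define
\begin{gather*}
\dtil_i=\nabla r_i(\bthtil),\qquad \Qtil_n=\av{\dtil_i\dtil_i\T},\\
\hat\veps_i=y_i-r_i(\bthtil),\qquad
\hat\veps_i^{c}=\hat\veps_i-\av{\hat\veps_k},\qquad
\hat{\bmm}=\av{\bphi(\hat\veps_i^{c})}.
\end{gather*}
Let $\hat{\bh}$ and $\hat\kappa$ estimate $\bh$ and $\kappa$. The original paper computes them from
moments of the centered residuals; only their consistency matters below. The two estimators are
\begin{align}
\bthor&=\bthtil+\Qtil_n^{-1}\av{\dtil_i[\bphi(\hat\veps_i)-\bmm]\T}\,\bh/\kappa,
\label{eq:or}\\
\bthfe&=\bthtil+\Qtil_n^{-1}\av{\dtil_i[\bphi(\hat\veps_i)-\hat{\bmm}]\T}\,\hat{\bh}/\hat\kappa.
\label{eq:fe}
\end{align}
These equalities need only hold with probability tending to one, which allows for numerical
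safeguards.

\subsection{Regularity conditions}\label{sec:assumptions}

\begin{assumption}\label{ass:reg}
\leavevmode
\begin{enumerate}
\item Each $r_i$ is of class $C^2$ on a fixed open ball $\mathcal N$ centered at $\bthz$. The
      vectors $\bd_i$ and the Hessians on $\mathcal N$ are bounded uniformly in $i$ and $n$.
\item $\av{\bd_i\bd_i\T}\to\Qm>0$ and $\av{\bd_i}\to\dbar$.
\item The $\veps_i$ are independent copies of $\veps$, with $\E\veps=0$ and $0<c_2<\infty$.
\item $\Pr(\veps=0)=0$, all moments $\E|\veps|^{2q_j}$ and $\E|\veps|^{q_j-1}$ are finite, and
      $\Fm>0$.
\item $\bthtil-\bthz=O_p(n^{-1/2})$, $\hat{\bh}\pto\bh$ and $\hat\kappa\pto\kappa$.
\item The Taylor remainders $\bm R_i(x)=\bphi(x)-\bphi(\veps_i)-\bphi'(\veps_i)(x-\veps_i)$
      satisfy
      \begin{equation}\label{eq:rem}
      \av{\dtil_i\bm R_i(\hat\veps_i)\T}\simeq\bm0,\qquad
      \av{\bm R_i(\hat\veps_i^{c})}\simeq\bm0 .
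      \end{equation}
\end{enumerate}
\end{assumption}

Items~1--5 are contained in Assumption~1 of \citet{zab2026a}. Item~6 writes out the uniform
stochastic expansion that item~8 of that assumption requires in words, and that is used there to
discard Taylor remainders. For nonnegative exponents nothing depends on this reading, because
Proposition~\ref{prop:rem} derives item~6 from the other items.

We work on the event $\bthtil\in\mathcal N$, whose probability tends to one. By items~1, 3 and~5,
\begin{equation}\label{eq:rates}
\max_i\lVert\dtil_i-\bd_i\rVert,\qquad \max_i|\hat\veps_i-\veps_i|,\qquad \av{\hat\veps_i}
\qquad\text{are all }O_p(n^{-1/2}).
\end{equation}
Hence $\Qtil_n\pto\Qm$ and $\av{\dtil_i}\pto\dbar$.

\section{Main result}\label{sec:main}

\subsection{Removing the affine part of the basis}

Define $\bw$ by
\begin{equation}\label{eq:w}
\bphi(x)=\bmm+\bb\,x+\bw(x),\qquad\text{so that}\qquad \E\bw(\veps)=\E\bw'(\veps)=\bm0 .
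\end{equation}
The centered residuals sum to zero. Averaging~\eqref{eq:w} over them therefore gives, in every
sample,
\begin{equation}\label{eq:exact}
\hat{\bmm}=\bmm+\av{\bw(\hat\veps_i^{c})}.
\end{equation}
Since $\veps$, $\bw(\veps)$ and $\bw'(\veps)$ all have mean zero, the preliminary fit has no
first-order effect on the following averages.

\begin{lemma}\label{lem:replace}
Under Assumption~\ref{ass:reg}, every component $f$ of $\bw$ satisfies
\[
\av{\dtil_i\veps_i}\simeq\av{\bd_i\veps_i},\qquad
\av{\dtil_if(\hat\veps_i)}\simeq\av{\bd_if(\veps_i)},\qquad
\av{f(\hat\veps_i^{c})}\simeq\av{f(\veps_i)}.
\]
\end{lemma}

\begin{proof}
Put $\delta_i=\hat\veps_i-\veps_i=r_i(\bthz)-r_i(\bthtil)$. The functions $\bw$ and $\bphi$ have
the same Taylor remainders. By~\eqref{eq:rem}, the three differences are, up to $o_p(n^{-1/2})$,
\[
\av{(\dtil_i-\bd_i)\veps_i},\qquad
\av{(\dtil_i-\bd_i)f(\veps_i)}+\av{\dtil_i\delta_if'(\veps_i)},\qquad
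\av{\delta_if'(\veps_i)}-\av{\hat\veps_i}\av{f'(\veps_i)}.
\]
The final product is $O_p(n^{-1/2})\,o_p(1)$. Each coordinate of the other four averages has the
form $\av{g_i(\bthtil)\xi_i}$. Here the $\xi_i$ are independent copies of an integrable variable
$\xi$ with mean zero. The $g_i$ are nonrandom, vanish at $\bthz$, and by item~1 have a common
Lipschitz constant $L$ on $\mathcal N$. Consider
\[
G_n(\bm u)=\av{\sqrt n\,g_i(\bthz+\bm u/\sqrt n)\,\xi_i}.
\]
For fixed $\bm u$ the weights are bounded by $L\lVert\bm u\rVert$, so $G_n(\bm u)\pto0$ by the
weak law of large numbers. (Explicitly,
$\E|G_n(\bm u)|\le L\lVert\bm u\rVert\,\{\E|\xi-\zeta|+(\E\zeta^2/n)^{1/2}\}$ for every bounded
centered function $\zeta$ of $\xi$, and $\E|\xi-\zeta|$ can be made arbitrarily small.)
Moreover, $G_n$ is Lipschitz with constant $L\av{|\xi_i|}=O_p(1)$, so a finite net shows that the
convergence is uniform on bounded sets. Take $\bm u=\sqrt n(\bthtil-\bthz)=O_p(1)$.
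\end{proof}

\subsection{The rank-one theorem}

\begin{theorem}[{\citealp[Theorem~4]{zab2026a}}]\label{thm:main}
Under Assumption~\ref{ass:reg},
\begin{equation}\label{eq:influence}
\sqrt n\,(\bthfe-\bthz)=\Qm^{-1}\kappa^{-1}\frac1{\sqrt n}\sum_{i=1}^n\bm\chi_i+o_p(1),
\qquad
\bm\chi_i=(\bd_i-\dbar)\psi(\veps_i)+\dbar\,\kappa\,\veps_i .
\end{equation}
The vectors $\sqrt n(\bthor-\bthz)$ and $\sqrt n(\bthfe-\bthz)$ have centered normal limits, with
covariances $\Sor=\Qm^{-1}/\kappa$ and
\begin{equation}\label{eq:main}
\Sfe=\Sor+\Bigl(c_2-\frac1\kappa\Bigr)\Qm^{-1}\dbar\dbar\T\Qm^{-1}.
\end{equation}
The coefficient $c_2-1/\kappa=c_2(1-\gor)$ is nonnegative, so $\Sfe-\Sor$ is a positive
semidefinite matrix of rank at most one.
\end{theorem}

\begin{proof}
Taylor's formula at $\bthtil$ gives $\hat\veps_i=\veps_i-\dtil_i\T(\bthtil-\bthz)+O_p(n^{-1})$
uniformly in $i$. With~\eqref{eq:w}, \eqref{eq:exact} and Lemma~\ref{lem:replace}, this yields
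\begin{align*}
\av{\dtil_i[\bphi(\hat\veps_i)-\hat{\bmm}]\T}
&=\av{\dtil_i\hat\veps_i}\,\bb\T+\av{\dtil_i\bw(\hat\veps_i)\T}
  -\av{\dtil_i}\av{\bw(\hat\veps_i^{c})}\T\\
&\simeq-\Qm(\bthtil-\bthz)\,\bb\T+\av{\bd_i\bz(\veps_i)\T}-\dbar\,\av{\bw(\veps_i)}\T .
\end{align*}
With $\bmm$ in place of $\hat{\bmm}$, the last term of each line is absent. All terms in the second
line are $O_p(n^{-1/2})$, by item~5 and Chebyshev's inequality. In~\eqref{eq:or}
and~\eqref{eq:fe} we may therefore replace the factors $\Qtil_n^{-1}$ and $\hat{\bh}/\hat\kappa$ by
their limits. Put
\[
V_i=\frac{\psi(\veps_i)}{\kappa},\qquad
W_i=-\frac{\bh\T\bw(\veps_i)}{\kappa}=\veps_i-V_i .
\]
As $\bb\T\bh/\kappa=1$, the preliminary estimate cancels, and
\begin{equation}\label{eq:both}
\bthor-\bthz\simeq\Qm^{-1}\av{\bd_iV_i},\qquad
\bthfe-\bthz\simeq\Qm^{-1}\av{\bd_iV_i}+\Qm^{-1}\dbar\,\av{W_i}.
\end{equation}
The second relation is~\eqref{eq:influence}, because $\bm\chi_i=\kappa(\bd_iV_i+\dbar W_i)$.

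Now $\E[\bz(\veps_i)V_i]=\Fm\bh/\kappa=\bb/\kappa$. The first coordinate of this equality gives
$\E[\veps_iV_i]=1/\kappa$, and its product with $\bh\T/\kappa$ gives $\E V_i^2=1/\kappa$. Thus
$\veps_i=V_i+W_i$ is an orthogonal decomposition, and by Pythagoras' theorem
\[
c_2-1/\kappa=\E W_i^2\ge0 .
\]
The averages in~\eqref{eq:both} apply bounded nonrandom coefficients to the independent,
identically distributed, centered and square-integrable pairs $(V_i,W_i)$, so Lindeberg's theorem
gives normal limits. After scaling by $\sqrt n$, the term in $V_i$ has limiting covariance
$\Qm^{-1}/\kappa$. The term in $W_i$ is uncorrelated with it and adds
$\E W_i^2\,(\Qm^{-1}\dbar)(\Qm^{-1}\dbar)\T$, which proves~\eqref{eq:main}.
\end{proof}

\begin{remark}[Unaffected contrasts]
By~\eqref{eq:both}, $\bthfe-\bthor\simeq\Qm^{-1}\dbar\,\av{W_i}$. Hence
$\bm a\T\bthfe\simeq\bm a\T\bthor$ exactly when $\bm a\T\Qm^{-1}\dbar=0$ or $\gor=1$. This recovers
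the description of the unaffected contrasts in \citet[Sect.~5.4]{zab2026a}.
\end{remark}

\subsection{Relation to the original proof}\label{sec:compare}

Both proofs rest on a law of large numbers with bounded weights. They differ in three places.

First, the original proof takes the expansion of the refinement step as known and derives a second
expansion for $\hat{\bmm}$. The latter has one empirical coefficient for the mean error and another
for $\bthtil-\bthz$, and the two limits are found by separate arguments. Here~\eqref{eq:exact}
supplies the surviving term without a limit. What remains is covered by the same lemma that
justifies the refinement step and the use of the estimated gradient.

Second, the original proof decomposes the difference between the feasible and oracle scores to
show that the estimated weights are harmless. Here they multiply a matrix of order $n^{-1/2}$, so
Slutsky's lemma is enough.

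Third, the two terms of $\bm\chi_i$ in~\eqref{eq:influence} are correlated. The original proof
computes their cross covariances, averages these over the design, and obtains the sign from the
Cauchy--Schwarz inequality. The two terms in~\eqref{eq:both} are uncorrelated, so the correction is
a covariance matrix from the outset.

\section{Scope and limits}\label{sec:limits}

\subsection{The Taylor remainder}

For $q_j<1$ the derivative $\varphi_j'$ can be unbounded near zero, so item~6 of
Assumption~\ref{ass:reg} looks like a restriction on the noise. For nonnegative exponents it is
not.

\begin{proposition}\label{prop:rem}
Under items~1--5 of Assumption~\ref{ass:reg}, both relations in~\eqref{eq:rem} hold for every
basis component with $q_j\ge0$.
\end{proposition}

The proof is in Appendix~\ref{app:rem}. It bounds difference quotients instead of derivatives.
When $0\le q_j<1$, every chord of $\varphi_j$ that starts at $x$ has slope at most
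$2|x|^{q_j-1}$, even if it crosses zero. This bound is integrable by item~4. The bounded density
near zero required in the original paper is not used.

\subsection{Negative exponents}

The exponents in \citet{zab2026a} depend on a shape parameter $\rho\in[0,1]$. For $j\ge2$ they
satisfy
\[
j\,q_j=1-(j-1)(j-3)\rho+2(j-1)^2\rho^2\;\ge\;1-\frac{(j-3)^2}{8}.
\]
They are all positive if $S\le5$ or $\rho\ge1/2$, and Theorem~\ref{thm:main} then holds under
items~1--5 alone. A negative exponent can occur when $S\ge6$; for example, $q_6=-1/48$ at
$\rho=3/20$. Such a basis function has a pole at zero. Theorem~\ref{thm:main} still covers it, but
for that component~\eqref{eq:rem} remains a hypothesis, as in the original paper. The rate of
$\bthtil$ and the consistency of the weights are hypotheses in both treatments.

\section{Conclusions}\label{sec:conclusions}

The error splits orthogonally as $\veps_i=V_i+W_i$. To first order, the oracle estimator is least
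squares with the component $W_i$ removed from each error. The feasible estimator removes only
$W_i-\av{W_k}$, because it centers the score on the sample. The constant $\av{W_k}$ that stays
behind has variance $c_2(1-\gor)/n$, and least squares maps a constant to a multiple of
$\Qm^{-1}\dbar$. This accounts for the whole rank-one correction.

\appendix

\section{Proof of Proposition~\ref{prop:rem}}\label{app:rem}

\begin{proof}
Fix $j$ with $q=q_j\ge0$, and write $\varphi=\varphi_j$ and $R_i$ for the $j$th component of
$\bm R_i$. For $x\ne0$ and $0<\eta\le1$ put
\[
\omega_\eta(x)=\sup_{0<|t|\le\eta}\Bigl|\frac{\varphi(x+t)-\varphi(x)}{t}-\varphi'(x)\Bigr|.
\]
Since $\varphi$ is differentiable at $x$, we have $\omega_\eta(x)\to0$ as $\eta\to0$.

If $q\ge1$, the mean value theorem bounds the difference quotient by $q(|x|+1)^{q-1}$. If
$0\le q<1$, we use the elementary inequality
\[
|\varphi(y)-\varphi(x)|\le2|x|^{q-1}|y-x|,\qquad y\in\R .
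\]
By oddness and homogeneity it suffices to check it at $x=1$. For $y>0$ we have
$|y^q-1|\le|y-1|$, and for $y\le0$ we have $|\varphi(y)-1|\le2+|y|\le2|y-1|$.

In both cases $\omega_\eta(x)\le C_q(1+|x|^{q-1})$ for a constant $C_q$. Item~4 and dominated
convergence give $\E\omega_\eta(\veps)\to0$ as $\eta\to0$. With $\eta_n=n^{-1/4}$, Markov's
inequality then gives $\av{\omega_{\eta_n}(\veps_i)}=o_p(1)$.

Let $e_i$ stand for $\hat\veps_i$ or for $\hat\veps_i^{c}$. By~\eqref{eq:rates},
$\Delta_n=\max_i|e_i-\veps_i|=O_p(n^{-1/2})$, so $\Delta_n\le\eta_n$ with probability tending to
one. On that event,
\[
\av{|R_i(e_i)|}\le\Delta_n\,\av{\omega_{\eta_n}(\veps_i)}=o_p(n^{-1/2}).
\]
The vectors $\dtil_i$ are uniformly bounded when $\bthtil\in\mathcal N$, so both relations
in~\eqref{eq:rem} follow for this component.
\end{proof}

\end{document}
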